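\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The Lifetime of a Secret Gaussian Projection:\\ A Sharp Threshold for Noisy Overcomplete\\ Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection has been proposed as a way to share traffic data for anomaly detection while keeping individual users confidential. Detection requires that one secret projection be used for many records, and we determine how many it can protect. We assume that $l$ users emit independent, identically distributed, bounded signals, observed with Gaussian noise and a weak Gaussian common component. A Gaussian matrix compresses each record to dimension $p$, where $l/p\to\infty$ and $l$ is polynomial in $p$ but away from certain integer powers. Let $r$ be the least order for which the signal has a nonzero cumulant $\kappa_r$ and $l\ll p^{r-1}$. We prove a sharp threshold at $C_r\,l^r/(\kappa_r^2p^{r-1})$ records, with $C_r$ explicit. Below it, no list of subexponentially many guesses correlates with more than a vanishing fraction of the rows of the secret matrix. Above it, an exponential-time projection pursuit correlates with every row and attains the best possible correlation, which we compute. The same function governs recovery of the users' signals. These results give the exact information-theoretic sample complexity of overcomplete independent component analysis in this model. Its exponent has infinitely many jumps as the overcompleteness grows.
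\end{abstract}

\section{Introduction}

Random projection is a standard tool for dimension reduction. Because it mixes the coordinates of the data, it has also long been suggested as a way of concealing them \cite{liu,zhou}. The two uses meet in the compressed PCA subspace method of Ding and Kolaczyk \cite{dk}. There, a network operator multiplies each vector of user-level traffic by a Gaussian matrix, and an analyst looks for anomalies in the compressed records. The method was introduced with two aims, computational feasibility and confidentiality. The theory in \cite{dk} quantifies the detection power that compression gives up. It does not say what confidentiality is gained.

In this paper we answer that question for a model of independent users. The difficulty is that the projection must be reused. The analyst estimates the covariance of the compressed data from at least as many records as there are compressed coordinates, and all of them must share one projection. Secrecy results for a projection used only once \cite{rachlin,bianchi} therefore do not apply. An observer of many records can try to exploit the non-Gaussianity of the traffic to learn the projection. This is independent component analysis (ICA) with more sources than sensors, known as overcomplete ICA.

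The ICA attack was considered by Liu, Kargupta and Ryan \cite{liu}, who argued that sufficient compression prevents exact separation of the sources. The mixing matrix can nevertheless remain identifiable \cite{eriksson,wang}, so the protection is a matter of sample size. Our main contribution is to find that sample size, including its constant, together with the exact amount that can be learned beyond it. We do so for bounded, identically distributed signals in Gaussian noise, when the compression ratio diverges and the number of users is polynomial in the compressed dimension, outside windows around certain integer powers.

Among the many works on ICA, two are closest to ours. Auddy and Yuan \cite{auddy} determine the order of the sample complexity when there are as many sensors as sources. Anandkumar, Ge and Janzamin \cite{agj} give upper bounds in the overcomplete case using fourth moments. With a good initialization and $l$ close to $p^2$, they need about $l^{5/2}$ samples, which agrees with our formula at that point. Other algorithms for the overcomplete case appear in \cite{gvx,podo}, and a lower bound for equally spaced mixing directions in \cite{xiao}. For decomposing a random tensor of order $r$, the rank $p^{r-1}$ is the recognized information-theoretic limit; see \cite{beyond}. We know of no published matching bounds on the number of samples that an unrestricted estimator needs in overcomplete ICA with a random mixing matrix.

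Our constants come from the spiked tensor model \cite{mr}, which was solved in \cite{lesieur,jlm}. We show that each user poses one such problem. The main obstacle is the lower bound. Cumulants of order below $r$ can be estimated very accurately, so the usual device of revealing the other rows of the projection would give the remaining row away. We instead factor these cumulants out of the law of a record, and show that they can be restored from side information that is negligible per user.

Section~II sets out the model and Section~III states the results. Section~IV evaluates the formulas in examples, and Section~V discusses their scope. All proofs are in the Appendix.

\section{Background}

The traffic of $l$ users at times $t=1,\ldots,n$ is
\begin{equation}
X_t=\xi_t+\sigma g_t+\Gamma^{1/2}g_t'\in\mathbb{R}^l ,
\label{eq:model}
\end{equation}
where $g_t,g_t'$ are standard Gaussian vectors and $\sigma\in(0,1)$ is fixed. The private signals $\xi_{it}$ have a fixed bounded law with mean zero and variance $1-\sigma^2$. All of these variables are independent. The matrix $\Gamma\succeq0$ describes trends common to the users. Thus $X_t$ has covariance $I_l+\Gamma$, which is the spiked model of \cite{dk} when $\Gamma$ has fixed rank.

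The \emph{key} $\Phi$ is an independent $l\times p$ matrix of standard normal entries, and $c=l/p$ is the compression ratio. We write
\[
A=l^{-1/2}\Phi^T=[a_1,\ldots,a_l],\qquad Y_t=AX_t,\qquad \bY=[Y_1,\ldots,Y_n].
\]
This differs from the scaling in \cite{dk} only by the factor $\sqrt c$. We call $\theta_i=a_i/|a_i|$ the \emph{signature} of user $i$.

Let $\kappa_j$ be the cumulants of $\xi_{it}$, so that $\kappa_2=1-\sigma^2$. Infinitely many are nonzero, since the log-Laplace transform of a bounded variable grows at most linearly. Fix $2\le s<r$ such that $\kappa_s,\kappa_r\ne0$ and $\kappa_j=0$ for $s<j<r$.

\smallskip\noindent\textbf{Assumption A.} As $p\to\infty$, we have $c\to\infty$ and $l=o(p^{r-1})$. If $s\ge3$, then also $l\ge p^{s-1+\omega}$ for some fixed $\omega\in(0,1)$. Finally, $\|\Gamma\|=o(c)$ and $\operatorname{tr}\Gamma=o(l)$.

\smallskip When $s=2$, the ratio $c$ may diverge arbitrarily slowly. We measure the number of records by a parameter $\lambda\in(0,\infty)$, through
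\begin{equation}
\frac{\kappa_r^2\,n}{r!\,p\,c^r}\longrightarrow\lambda^2 .
\label{eq:n}
\end{equation}

An \emph{attack} is a possibly randomized map from $\bY$ to a list $\mathcal L$ of at most $e^{o(p)}$ unit vectors in $\mathbb{R}^p$. It may depend on every feature of the model other than the key, and its running time is unrestricted. The \emph{exposure} of user $i$ is
\[
\cE_i=\max_{u\in\mathcal L}\ \ip{u}{\theta_i}^2 .
\]
A list is the natural output because the users are not labeled in $\bY$. A list chosen without looking at the data has $\cE_i\to0$.

Our results are expressed through the function
\[
f_\lambda(x)=\lambda^2x^r+x+\log(1-x),\qquad 0\le x<1 .
\]
Let $q(\lambda)$ be its largest maximizer, and put
\begin{equation}
\lambda_r^2=\min_{0<x<1}\frac{-x-\log(1-x)}{x^r},\qquad
n^*=\frac{r!\,\lambda_r^2}{\kappa_r^2}\,\frac{l^r}{p^{r-1}} .
\label{eq:nstar}
\end{equation}
For $\lambda<\lambda_r$ we have $q(\lambda)=0$. For $\lambda\ge\lambda_r$, $q(\lambda)$ is the larger root in $(0,1)$ of $r\lambda^2x^{r-2}(1-x)=1$. On that range it is continuous, exceeds $1/2$, and increases to $1$.

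\section{Main Results}

We first bound what any attack can learn about the key, and then give an attack that meets the bound. We next describe how the threshold depends on the compression, and finally turn from the key to the traffic.

\subsection{Limits on Every Attack}

\begin{theorem}\label{thm:lower}
Suppose that Assumption A and (\ref{eq:n}) hold, with $\lambda\ne\lambda_r$. For every attack and every $\epsilon>0$,
\[
\frac1l\,\#\{i:\ \cE_i>q(\lambda)+\epsilon\}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

In particular, almost all signatures remain hidden while $n\le(1-\epsilon)n^*$. The statement allows a vanishing fraction of exceptions because $\Gamma$ may single out a few users.

\subsection{An Optimal Attack}

\begin{theorem}\label{thm:upper}
Suppose that Assumption A and (\ref{eq:n}) hold, with $\lambda>\lambda_r$. There is an attack that outputs at most $l$ vectors and satisfies
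\[
\min_{1\le i\le l}\cE_i\ \ge\ q(\lambda)-o_P(1).
\]
\end{theorem}

The attack is a form of projection pursuit \cite{huber}. It estimates the $r$-th cumulant of $\ip uY$ for every $u$ in a net of the sphere, keeps the directions in which the estimate passes a threshold, and returns one direction from each cluster. It uses the signal law only through $r$ and $\kappa_r$, and does not use $\Gamma$.

Together, the two theorems show that the key fails abruptly. As $n$ passes $n^*$, the exposure of a typical user jumps from $0$ to more than $1/2$. They also show that a single cumulant is asymptotically as useful as the full likelihood.

\subsection{Dependence on the Compression}

\begin{corollary}\label{cor}
Let $l=p^{\alpha+o(1)}$, where $\alpha>1$ is not an integer, and let $\Gamma$ be as in Assumption A. Let $r$ be the least integer greater than $\alpha+1$ with $\kappa_r\ne0$, so that
\[
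n^*=p^{\,1+(\alpha-1)r+o(1)} .
\]
Fix $\epsilon>0$. If $n\le(1-\epsilon)n^*$, the average exposure tends to zero in probability under every attack. If $n\ge(1+\epsilon)n^*$, some attack has $\min_i\cE_i>1/2$ with probability tending to one. If $n/n^*\to\infty$, some attack has $\min_i\cE_i\to1$ in probability.
\end{corollary}

This follows from Theorems \ref{thm:lower} and \ref{thm:upper}, because an attack may discard records. The exponent of $n^*$ jumps upward at $\alpha=j-1$ for each $j\ge3$ with $\kappa_j\ne0$. The reason is that the $j$-th cumulant tensor has about $p^j$ entries, whereas the key has $lp$. Once $l$ exceeds $p^{j-1}$, that tensor is too small to help, however well it is estimated. The attacker must move to the next nonzero cumulant, and each additional order costs a factor of about $c$ in records.

\subsection{Recovery of the Traffic}

A \emph{traffic attack} maps $\bY$ to a list $\mathcal W$ of at most $e^{o(p)}$ unit vectors in $\mathbb{R}^n$. With $\xi_{i\cdot}=(\xi_{i1},\ldots,\xi_{in})$, define
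\[
\mathcal C_i=\frac{c}{\kappa_2}\ \max_{w\in\mathcal W}\frac{\ip{w}{\xi_{i\cdot}}^2}{|\xi_{i\cdot}|^2} .
\]

\begin{theorem}\label{thm:traffic}
Under the assumptions of Theorem \ref{thm:lower}, the following hold for every $\epsilon>0$.
\begin{enumerate}
\item Every traffic attack has $\mathcal C_i\le q(\lambda)+\epsilon$ for all but $o_P(l)$ users.
\item Some traffic attack has $\mathcal C_i\ge q(\lambda)-\epsilon$ for all but $o_P(l)$ users.
\end{enumerate}
If the attacker is also given $\Phi$, both statements hold with $1$ in place of $q(\lambda)$.
\end{theorem}

So a holder of the key can reconstruct a user's signal with squared correlation about $\kappa_2/c$. An observer without the key achieves exactly the fraction $q(\lambda)$ of this.

\section{Numerical Illustration}

Table \ref{tab} lists the constants in (\ref{eq:nstar}) and the exposure just above the threshold.

\begin{table}[h]
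\centering
\caption{Threshold constants and the size of the jump.}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$r$&$\lambda_r^2$&$r!\,\lambda_r^2$&$q(\lambda_r)$\\\hline
3&1.456&8.73&0.645\\
4&1.976&47.4&0.805\\
5&2.348&282&0.871\\
6&2.637&1899&0.906\\\hline
\end{tabular}
\end{table}

Take $\sigma^2=1/2$. If each user is active one tenth of the time, so that $\xi_{it}$ is a centered and scaled Bernoulli variable, then $\kappa_3^2=8/9$ and $n^*\approx9.8\,lc^2$ for $p\ll l\ll p^2$. If $\xi_{it}$ takes two symmetric values, then $\kappa_4=-1/2$ and $n^*\approx190\,lc^3$ for $p\ll l\ll p^3$. At $l=10^4$ and $p=500$, one of the settings of \cite{dk}, these expressions equal about $4\times10^7$ and $1.5\times10^{10}$. They are evaluations of limiting formulas, and we have not tested their accuracy at finite size.

\section{Discussion}

The results indicate that the two aims of compressed anomaly detection are compatible. In the Gaussian analysis of \cite{dk}, compression raises the squared size of a detectable anomaly by a factor of about $\sqrt{c+1}$. In our model, it gives the key a lifetime of order $lc^{r-1}$. This exceeds the $p$ training records called for in \cite{dk} by a factor of order $c^r$.

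Several cases are not covered. We have not found the exact threshold when $c$ is fixed, or in the windows around $l=p^{j-1}$ where one cumulant gives way to the next. The proof of Theorem \ref{thm:lower} uses the Gaussian noise in (\ref{eq:model}) in an essential way. The attack of Theorem \ref{thm:upper} takes exponential time, so a key may last longer against efficient attackers. Finally, our guarantee concerns reconstruction by an observer who sees only the compressed records. It is not a differential privacy guarantee, and it does not cover an attacker who already knows some of the traffic.

\section{Appendix}

Throughout, $u,u'$ are unit vectors, $g$ is a standard normal variable, $\gamma_t=N(0,tI_p)$, and $\He_j$ is the monic Hermite polynomial. We write $D$ for Kullback--Leibler divergence and $\MI$ for mutual information. Constants $C$ may depend on any quantity held fixed as $p\to\infty$. By standard bounds for Gaussian matrices, with probability tending to one,
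\begin{equation}
\|AA^T-I_p\|+\|A\Gamma A^T\|+\max_i\big|c|a_i|^2-1\big|+\max_{i\ne j}|\ip{\theta_i}{\theta_j}|=o(1).
\label{eq:typ}
\end{equation}
We call such keys \emph{typical}.

We use two published results on the spiked tensor $\mathbf T=\lambda\sqrt p\,\theta^{\otimes r}+\mathbf G$, where $\theta$ is uniform on the sphere and $\mathbf G$ has independent standard normal entries. Put
\[
Z(u)=p^{-1/2}\ip{\mathbf G}{u^{\otimes r}},\qquad H(u)=p^{-1/2}\ip{\mathbf T}{u^{\otimes r}}=\lambda\ip\theta u^r+Z(u).
\]

\noindent\textbf{(T1)} \cite[Thm.~1]{lesieur} For every $\lambda$, we have $p^{-1}D(P_{\mathbf T}\|P_{\mathbf G})\to\mathcal F(\lambda^2):=\frac12\max f_\lambda$.

\noindent\textbf{(T2)} \cite{jlm} For $\lambda>\lambda_r$, the maximizer $u^*$ of $H$ satisfies $\ip\theta{u^*}^2\to q(\lambda)$ in probability.

\smallskip The theorem in \cite{lesieur} is applied with a standard normal prior and noise variance $1/(r\lambda^2)$; its potential has the same critical points and critical values as $f_\lambda/2$. It omits entries with repeated indices and does not normalize the spike. These changes move the mean by $O(1)$ in $L^2$. They are harmless, since moving a random mean from $m_0$ to $m_1$ changes the divergence by at most $\|m_1-m_0\|_{L^2}\max_j\|m_j\|_{L^2}$, as one sees by differentiating along the segment.

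The right derivative of $\mathcal F$ at $\lambda^2$ is $q(\lambda)^r/2$. Also, (T2) gives $\ip\theta{u^*}^r\to q(\lambda)^{r/2}$ even for odd $r$. Indeed, comparing $u^*$ with the maximizer of $Z$, which is independent of $\theta$, shows that $\ip\theta{u^*}^r\ge-o_P(1)$.

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{A single signature}
The first step in the proof of the next lemma is a version of the channel universality argument of \cite{kxz}.

\begin{lemma}\label{lem:one}
Let $P_0$ and $P_u$ be probability laws with $dP_u/dP_0=1+\beta k_u$, where $\beta\to0$. Suppose that there are functions $h_u$ such that, uniformly in $u,u'$,
\[
\|k_u-h_u\|_{L^2(P_0)}=o(1),\qquad\|h_u\|_{L^3(P_0)}\le C,\qquad\int h_uh_{u'}\,dP_0=\ip u{u'}^r+o(1).
\]
Let $\theta$ be uniform on the sphere, and let $\bY$ consist of $n$ independent draws from $P_\theta$, where $n\beta^2/p\to\lambda^2$. If a random unit vector $\hat u$ satisfies $\MI(\theta;\hat u\mid\bY)=o(p)$, then
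\[
\limsup E|\ip\theta{\hat u}|^r\le q(\lambda)^{r/2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda(x)=\min(x^2,|x|^3)$. Since $\Lambda(x+y)\le8|x|^3+4y^2$, every weighted average $\bar k$ of the $k_u$ satisfies, uniformly in the weights,
\begin{equation}
\int\Lambda(\beta\bar k)\,dP_0=o(\beta^2).
\label{eq:ui}
\end{equation}
With $\phi(x)=x\log x$ and $Y_t$ drawn from $P_0$, put
\[
D_n=D(P_{\bY}\|P_0^{\otimes n})=E\,\phi\Big(\int\prod_{t\le n}(1+\beta k_u(Y_t))\,du\Big).
\]
The Gaussian family $N(\beta u^{\otimes r},I)$ also satisfies the hypotheses. For it, $D_n=p\mathcal F(\lambda^2)+o(p)$ by sufficiency and (T1).

Exchange the factors of the two families one at a time. Let $w(u)$ be the product of the other factors, let $\bar w=\int w\,du$, and let $\bar k$ be the $w$-weighted average of $k_u$. Then $E\bar w=1$ and
\[
\phi(\bar w(1+\beta\bar k))=(1+\beta\bar k)\phi(\bar w)+\bar w\,\phi(1+\beta\bar k).
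\]
The first term has the same mean in both families. We have $|\phi(1+x)-x-x^2/2|\le C\Lambda(x)$ for $x\ge-1$. Hence, given $w$, the mean of $\phi(1+\beta\bar k)$ in either family is
\[
\frac{\beta^2}{2\bar w^2}\iint\ip u{u'}^rw(u)w(u')\,du\,du'+o(\beta^2).
\]
Each exchange therefore costs $o(\beta^2)$, and $D_n=p\mathcal F(\lambda^2)+o(p)$ for the given family too.

We may assume that $\ip\theta{\hat u}\ge0$, at the cost of one bit. Fix $x>0$. Let $\bY'$ consist of $n'=\lceil xp/\beta^2\rceil$ further draws from $P_\theta$, independent of $(\bY,\hat u)$ given $\theta$. Then
\[
E\,D(P_{\bY'|\bY,\hat u}\|P_0^{\otimes n'})=\MI(\bY';\hat u\mid\bY)+D_{n+n'}-D_n
=p\,[\mathcal F(\lambda^2+x)-\mathcal F(\lambda^2)]+o(p).
\]
For fixed $b\in(0,1)$, the function $1+b\beta k_{\hat u}$ is a probability density bounded below by $1-b$. By nonnegativity of divergence, the left side is at least
\[
n'E\int(1+\beta k_\theta)\log(1+b\beta k_{\hat u})\,dP_0=xp\,\big[b\,E\ip\theta{\hat u}^r-b^2/2\big]+o(p).
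\]
Here we used (\ref{eq:ui}) and the fact that $|\log(1+y)-y+y^2/2|$ and $|\log(1+y)-y|^2$ are at most $C\Lambda(y)$ for $y\ge-b$. Let $p\to\infty$, then let $x\downarrow0$, and optimize over $b$.
\end{IEEEproof}

\subsubsection{The other users act as Gaussian noise}
A record need not be close to Gaussian in total variation. It is enough that it be nearly Gaussian in any one direction, given the others. For $v>0$, put $W^u=W-\ip uWu+\sqrt v\,gu$, with $g$ independent of $W$. We say that a sequence of random vectors $W$ is \emph{$v$-normal along lines} if $\sup_u\tv(W,W^u)\to0$ and each moment of $\ip uW$ is bounded uniformly in $u$ and $p$. This property is preserved by independent sums, and the variances add.

Fix $\delta\in(0,\sigma^2/5)$, and let $\tilde\xi_i=\xi_i+\sqrt{\sigma^2-5\delta}\,g_i$, dropping the time index.

\begin{lemma}\label{lem:clt}
(a) Let $W=\sum_{i\in S}a_i\tilde\xi_i+N$, where the $a_i$ are deterministic and $N$ is an independent centered Gaussian vector with $\Cov N\succeq I_p/C$. If $\max_i|a_i|\to0$ and $\|\Cov W-vI_p\|\to0$, then $W$ is $v$-normal along lines.

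(b) Let $W$ be $(v-\delta)$-normal along lines, let $N\sim\gamma_\delta$ be independent of $W$, and let $Y=W+N$. For fixed $j$ and $m<\infty$, uniformly in $u,u'$,
\begin{align}
E\big[\delta^{-j/2}\He_j(\ip uN/\sqrt\delta)\,\big|\,Y\big]&=v^{-j/2}\He_j(\ip uY/\sqrt v)+o_{L^m}(1),\label{eq:cond}\\
E\big[\He_j(\ip uY/\sqrt v)\,\He_j(\ip{u'}Y/\sqrt v)\big]&=j!\,\ip u{u'}^j+o(1).\label{eq:gram}
\end{align}
\end{lemma}

\begin{IEEEproof}
(a) The moment bounds hold because $W$ is uniformly sub-Gaussian. Write $W=W_0+N_0$, where $N_0\sim\gamma_t$ is independent of $W_0$ and $t>0$ is small and fixed. Put $v_0=v-t$. Convolution with $\gamma_t$ turns an indicator into a smooth function $\varphi$ with $|\varphi|+|\nabla\varphi|\le C$. So it suffices to compare $E\varphi(W_0)$ with $E\varphi(W_0^u)$, where $W_0^u$ is defined with variance $v_0$.

On each line parallel to $u$, solve Stein's equation
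\[
v_0\,\partial_u\psi(y)-\ip uy\,\psi(y)=\varphi(y)-E\varphi(y-\ip uyu+\sqrt{v_0}\,gu).
\]
The solution satisfies $\|\psi\|_\infty+\|\partial_u\psi\|_\infty\le C\|\varphi\|_\infty$ \cite[Lemma~2.4]{cgs}. The solution operator commutes with derivatives orthogonal to $u$, so $|\nabla\psi|\le C$.

Let $f$ be the density of $\tilde\xi_i$, and let $\chi(x)=\int_x^\infty yf(y)\,dy/f(x)$. This function is bounded. For $x\ge0$ this follows from the bound on Mills' ratio, because $f$ is a mixture of Gaussian densities with bounded means. The case $x<0$ is symmetric, because $\tilde\xi_i$ is centered. Integration by parts gives $E\ip u{W_0}\psi(W_0)=E\ip{\mathcal Tu}{\nabla\psi(W_0)}$, where
\[
\mathcal T=\Cov W_0+\sum_{i\in S}\big(\chi(\tilde\xi_i)-E\chi(\tilde\xi_i)\big)a_ia_i^T .
\]
Consequently
\[
|E\varphi(W_0)-E\varphi(W_0^u)|\le C\|\Cov W-vI_p\|+C\Big(\sum_{i\in S}\ip{a_i}u^2|a_i|^2\Big)^{1/2}\to0 .
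\]

(b) Both identities are exact when $W$ is replaced by $W^u$, the second by Gaussian integration by parts along $u$. Closeness in total variation and the moment bounds then give (\ref{eq:gram}). They also show that the error in (\ref{eq:cond}) integrates to $o(1)$ against every function of $Y$ bounded by one, uniformly. This error therefore tends to zero in $L^1$. It is bounded in every $L^m$, so interpolation completes the proof.
\end{IEEEproof}

\subsubsection{Removing the lower cumulants}
Fix a set $J$ of $L=\lceil(lp^{s-1})^{1/2}\rceil$ users, so that $p\sqrt c\le L=o(l)$. Let $A_S$ denote the columns of $A$ in $S$. With probability tending to one, $\|A_J\|^2\le5L/l$. Put
\[
M(w)=Ee^{w\xi_1-\kappa_2w^2/2},\qquad F_S(z)=\prod_{i\in S}M(a_i^Tz),\qquad z\in\mathbb{C}^p .
\]
By Hoeffding's lemma, $|M(w)|\le e^{C|w|^2}$ on $\mathbb{C}$.

For $S\subseteq J$ and $t\ge\delta$, let $\nu_{S,t}$ be the law, given $A$, of $\sum_{i\in S}a_i\tilde\xi_i$ plus an independent Gaussian vector that brings the covariance to $tI_p$. Its Laplace transform is $e^{tz^Tz/2}F_S(z)$. On the negligible event $\|A_S\|^2>\delta$, set $\nu_{S,t}=\gamma_t$ instead.

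\begin{lemma}\label{lem:clean}
There are probability laws $\mu_{S,t}$ that depend only on $A_S$, and a law $\pi$ that depends on $A$ but has at most $e^{o(Lp)}$ possible values, with the following properties. For each $i\in J$, with probability tending to one:

(a) $\tv(\nu_{J,3\delta},\,\mu_{J,2\delta}*\pi)+\tv(\mu_{J,2\delta},\,\mu_{J\setminus i,\delta}*\mu_{\{i\},\delta})=o(1/n)$;

(b) $\mu_{J\setminus i,\delta}$ is $\delta$-normal along lines.

\noindent Moreover, as $|a_i|\to0$,
\begin{equation}
\frac{d\mu_{\{i\},\delta}}{d\gamma_\delta}(x)=1+\frac{\kappa_r|a_i|^r}{r!\,\delta^{r/2}}\He_r\big(\ip{\theta_i}x/\sqrt\delta\big)+O_{L^2(\gamma_\delta)}(|a_i|^{r+1}).
\label{eq:single}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use the Bargmann isometry and Gaussian hypercontractivity; see \cite{janson}. Let $\|F\|^2=E|F(z)|^2$, where $z$ is a standard complex Gaussian vector. The homogeneous parts $F^{(d)}$ of $F$ are orthogonal in this norm. A signed measure with Laplace transform $e^{tz^Tz/2}F(z)$ has a density in $L^2(\gamma_t)$ of norm $\|F(\cdot/\sqrt t)\|$ whenever this is finite, and that norm bounds its total variation. The monomial $(u^Tz)^j$ corresponds to the density $t^{-j/2}\He_j(\ip ux/\sqrt t)$.

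If $s=2$, take $\mu_{S,t}=\nu_{S,t}$ and $\pi=\gamma_\delta$. The distances in (a) vanish, and (b) is Lemma \ref{lem:clt}(a). Equation (\ref{eq:single}) follows from $M(w)=1+\kappa_rw^r/r!+O(|w|^{r+1}e^{C|w|^2})$.

Now let $s\ge3$, so that $l\ge p^{2+\omega}$ and $L/l\le2p^{-\omega/2}$. Put $\rho=p^{\omega/8}$. We claim that, for each $S\subseteq J$,
\begin{equation}
E\big[\|F_S(\rho\,\cdot)\|^2;\ \|A_S\|^2\le5L/l\big]\le C .
\label{eq:fock}
\end{equation}
First fix $z$ with $|z|^2\le\sqrt l$. The variables $w_j=\rho a_j^Tz$ are independent centered Gaussians with $E|w_j|^2\le\rho^2/\sqrt l\to0$. We have $M(w)=1+\kappa_3w^3/6+O(|w|^4e^{C|w|^2})$, and the cubic term has mean zero. Hence $E|M(w_j)|^2\le1+C\rho^4/l$, and
\[
E|F_S(\rho z)|^2\le\exp(C\rho^4L/l)\le C .
\]
For $|z|^2>\sqrt l$, use instead $|F_S(\rho z)|^2\le\exp(C\rho^2\|A_S\|^2|z|^2)\le e^{|z|^2/4}$. This region contributes at most $2^pe^{-\sqrt l/4}\to0$, which proves (\ref{eq:fock}).

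Put $\eta=\rho^{-1/2}$. By Markov's inequality, with probability tending to one, $\|F_S(\rho\,\cdot)\|\le\sqrt\rho$ for both $S=J$ and $S=J\setminus i$. Then $\|F_S^{(d)}\|\le\eta^d$ for all $d\ge1$.

Call a formal power series $F$ \emph{small} if $\|F^{(d)}\|=O(\eta^d)$ for each fixed $d$. Hypercontractivity gives $\|FF'\|\le C\|F\|\|F'\|$ for polynomials of bounded degree. So products, formal logarithms and formal exponentials of small series are small. Write $\log F_S=U_S+V_S$, where $U_S$ collects the degrees $3,\ldots,s$ and $V_S$ the degrees at least $r$. Then $U_J$, $V_J$, $V_{J\setminus i}$ and $V_{\{i\}}=V_J-V_{J\setminus i}$ are small.

Since $n$ is polynomial in $p$, we can fix $K>r$ with $n\eta^K\to0$. For a real series $F$ with constant term $1$, let $[F]_t$ be the signed measure with Laplace transform $e^{tz^Tz/2}\sum_{d\le K}F^{(d)}(z)$. Let $[F]_t^+$ be its normalized positive part. If $F$ is small, the density of $[F]_t$ with respect to $\gamma_t$ is $1+k$, where $k$ is a polynomial of degree at most $K$ and of norm $O(\eta)$. The negative part of $1+k$ is at most $|k|^K$. Hence, for small $F$ and $F'$, each of
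\[
[F]_t-[F]_t^+,\qquad[F]_t*[F']_{t'}-[FF']_{t+t'},\qquad\nu_{J,3\delta}-[F_J]_{3\delta}
\]
has total variation $O(\eta^K)$. For the first we use hypercontractivity. The other two contain only terms of degree greater than $K$.

Let $\tilde U$ be obtained by rounding the $O(p^s)$ coefficients of $U_J$, in the orthonormal monomial basis, to multiples of $\eta^Kp^{-s}$. Set $\tilde U=0$ if $\|U_J\|>1$. Define
\[
\mu_{S,t}=[e^{V_S}]_t^+,\qquad\pi=[e^{\tilde U}]_\delta^+ .
\]
The number of values of $\pi$ is $\exp(O(p^s\log p))$, whereas $Lp\ge p^{s+\omega/2}$. Rounding changes each term of $e^{U_J}$ of degree at most $K$ by $O(\eta^K)$ in norm. So (a) follows from $F_J=e^{V_J}e^{U_J}$ and $e^{V_J}=e^{V_{J\setminus i}}e^{V_{\{i\}}}$. Part (b) holds because the density of $\mu_{J\setminus i,\delta}$ tends to $1$ in $L^2(\gamma_\delta)$. Finally, $[e^{V_{\{i\}}}]_\delta$ has a density $1+k$ of the form (\ref{eq:single}). Its negative part is at most $k^2$, which is $O(|a_i|^{2r})$ in $L^2$.
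\end{IEEEproof}

\subsubsection{Reduction to one user}
We show that every attack satisfies
\begin{equation}
\limsup\frac1l\sum_iE\,\cE_i^{r/2}\le q(\lambda)^{r/2}.
\label{eq:moment}
\end{equation}
Conjugating $\Gamma$ by an independent uniform permutation leaves this average unchanged. We do so, which makes all its terms equal.

Let $W$ be $\sum_{j\notin J}a_j\tilde\xi_j$ plus an independent draw from $\gamma_\delta$, and let $P_W$ be its law given $A$. For typical keys with $\|A_J\|=o(1)$, this law is $(1-4\delta)$-normal along lines. Comparing Laplace transforms shows that a record has the conditional law
\[
P_W*\nu_{J,3\delta}*N(0,R),\qquad R=A(I_l+\Gamma)A^T-\Cov(W\mid A)-3\delta I_p ,
\]
where $\|R-\delta I_p\|=o(1)$. Redefine $R=\delta I_p$ on the negligible event $\|R-\delta I_p\|>\delta/2$.

Given $(A,R)$, draw independently $\tilde Y_t\sim P_W*\mu_{J,2\delta}$ and $N_t\sim N(0,R)$ for $t\le n$. Regard $\Omega=(\pi,N_1,\ldots,N_n)$ as side information. Adding $N_t$ and a draw from $\pi$ to each $\tilde Y_t$ gives simulated records. By Lemma \ref{lem:clean}(a), their joint law with $A$ is within $o(1)$ of the true one in total variation.

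We bound the information in $\Omega$ by the covering argument of \cite{yb}. The possible values of $R$ have a net of mesh $\sqrt{p/n}$ in operator norm, of log-cardinality at most $Cp^2\log c$. Replacing $R$ by its nearest net point changes the law of $(N_t)_{t\le n}$ by a divergence of at most $Cnp\cdot p/n$. Since $\Omega$ and $\tilde\bY$ are independent given $A$,
\[
\MI(A;\Omega\mid\tilde\bY)\le\MI(A;\Omega)\le o(Lp)+Cp^2\log c=o(Lp).
\]
By the chain rule, some $i\in J$ has $\MI(a_i;\Omega\mid\tilde\bY,a_{<i})=o(p)$.

Run the attack on the simulated records, and let $\hat u$ be the member of the list best aligned with $\pm\theta_i$. Its position in the list has entropy $o(p)$, so $\MI(a_i;\hat u\mid\tilde\bY,a_{<i})=o(p)$. Let $Q$ be the conditional law of $\hat u$ given $(\tilde\bY,a_{\le i})$, and $Q_0$ its conditional law given $(\tilde\bY,a_{<i})$. By Markov's inequality, there is $b_p=o(p)$ such that $D(Q\|Q_0)\le b_p$ with probability tending to one. Replace $Q$ by $Q_0$ wherever this fails, and from now on draw $\hat u$ afresh from $Q$. Then
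\[
E|\ip{\theta_i}{\hat u}|^r=E\,\cE_i^{r/2}+o(1),
\]
and the bound $D(Q\|Q_0)\le b_p$ holds at every value of the arguments.

By Lemma \ref{lem:clean}(a) again, we may change the law of $\tilde Y_t$ to $P_W*\mu_{J\setminus i,\delta}*\mu_{\{i\},\delta}$ at a cost of $o(1)$. Now condition on $|a_i|$ and $(a_j)_{j\ne i}$. Outside an event of vanishing probability, $c|a_i|^2\to1$ and $P_W*\mu_{J\setminus i,\delta}$ is $(1-3\delta)$-normal along lines. The signature $\theta_i$ remains uniform, and $\MI(\theta_i;\hat u\mid\tilde\bY)\le b_p$ in the conditional model.

Let $P_u$ be the law of $\tilde Y_t$ when $\theta_i=u$, and let $P_0=P_W*\mu_{J\setminus i,\delta}*\gamma_\delta$. The ratio $dP_u/dP_0$ is the conditional expectation, given the sum, of the density (\ref{eq:single}) evaluated at the last summand. By (\ref{eq:cond}) and (\ref{eq:gram}), Lemma \ref{lem:one} applies with $v=1-2\delta$ and
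\[
h_u(y)=\frac{\operatorname{sgn}\kappa_r}{\sqrt{r!}}\He_r\big(\ip uy/\sqrt v\big),\qquad
\beta=\frac{|\kappa_r|\,|a_i|^r}{\sqrt{r!\,v^r}},\qquad\frac{n\beta^2}p\to\frac{\lambda^2}{v^r}.
\]
It applies along every sequence of such conditioning values. Hence the left side of (\ref{eq:moment}) is at most $q(\lambda v^{-r/2})^{r/2}$. Letting $\delta\downarrow0$ proves (\ref{eq:moment}).

If $\lambda<\lambda_r$, the theorem follows by Markov's inequality. If $\lambda>\lambda_r$, append to the list the output of the attack in Theorem \ref{thm:upper}, whose proof uses only Lemma \ref{lem:one} from this subsection. The exposures can only increase, they are now all at least $q(\lambda)-o_P(1)$, and (\ref{eq:moment}) still holds. This forces the conclusion of the theorem.

\subsection{Proof of Theorem \ref{thm:upper}}

Write $q=q(\lambda)$ and $d(u,u')=\min|u\pm u'|$. For each fixed small $\epsilon>0$, we construct an attack with $\min_i\cE_i^{1/2}\ge\sqrt q-2\epsilon$ with probability tending to one. Letting $\epsilon$ decrease slowly then gives the theorem.

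\subsubsection{The Gaussian landscape}
Let $\Psi=E\max_uH(u)$. By Gaussian concentration, each maximum of a Gaussian process below is within $O_P(p^{-1/2})$ of its mean. We claim that there is $\zeta>0$ such that, for large $p$,
\begin{equation}
E\max_{d(u,u')\ge\epsilon}\,[H(u)+H(u')]\le2\Psi-14\zeta .
\label{eq:pair}
\end{equation}
Otherwise, along a subsequence, both members of the maximizing pair $(u,u')$ are within $o_P(1)$ of maximizing $H$. Take $\lambda'\in(\lambda_r,\lambda)$, and let $u^*$ maximize $H'=\lambda'\ip\theta\cdot^r+Z$. Subtracting $H'(u)\le H'(u^*)$ from $H(u)\ge H(u^*)-o_P(1)$ gives
\[
\ip\theta u^r\ge\ip\theta{u^*}^r-o_P(1)=q(\lambda')^{r/2}-o_P(1).
\]
Letting $\lambda'\uparrow\lambda$, we find that $|\ip\theta u|\ge\sqrt q-o_P(1)$, and likewise for $u'$. Choose signs so that both overlaps are positive, which takes two bits of information about $\theta$. The normalized sum then has overlap at least $\sqrt q\,(1-\epsilon^2/4)^{-1/2}-o_P(1)$. This contradicts Lemma \ref{lem:one} for the Gaussian family, and proves (\ref{eq:pair}).

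The injective norm of $\mathbf G$ is $O(\sqrt p)$ with probability tending to one. So $H$ is then $C_0$-Lipschitz, where $C_0$ depends only on $r$ and $\lambda$. Choose $\tau<\min(\epsilon,1/4)$ so small that
\[
\lambda\Delta+C_0\tau\le\zeta/2,\qquad\text{where }\Delta=5\tau\log(5/\tau).
\]
Let $\cN$ be a $\tau/2$-net of the sphere with $|\cN|\le(5/\tau)^p$.

\subsubsection{The attack}
Let $m_j(u)=E[\He_j(\ip uY)\mid A]$. The generating function $\sum_jm_jw^j/j!$ equals $E[e^{w\ip uY-w^2/2}\mid A]$. Taking logarithms, the $r$-th conditional cumulant of $\ip uY$ is
\[
\kappa_r\sum_i\ip{a_i}u^r=m_r+\mathcal P(m_1,\ldots,m_{r-1}),
\]
where $\mathcal P$ is a fixed polynomial with no constant or linear terms. Put $h_j(x)=\He_j(x)\mathbf 1\{|x|\le\log c\}$ and $\hat m_j(u)=n^{-1}\sum_th_j(\ip u{Y_t})$, and define
\[
T(u)=\frac{\lambda c^{r/2}}{\kappa_r}\big[\hat m_r+\mathcal P(\hat m_1,\ldots,\hat m_{r-1})\big]-\lambda\,l\,p^{-r/2}Eg^r .
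\]
Let $\mathcal U=\{u\in\cN:T(u)\ge\Psi-\zeta\}$. The attack returns a maximal subset of $\mathcal U$ whose pairwise distances $d$ are at least $\epsilon$. If this subset is empty or has more than $l$ members, it returns an arbitrary vector.

\subsubsection{Interference between users}
Put $b_i=\sqrt c\,a_i$ and $S(u)=\{i:|\ip{b_i}u|>\tau\}$. By (\ref{eq:typ}), any bounded number of the $b_i$ are nearly orthonormal, so $|S(u)|\le2/\tau^2$ for all $u$.

For fixed $u$, the variables $x_i=\ip{b_i}u^r\mathbf 1\{i\notin S(u)\}$ are independent. Also, $\ip{b_i}u$ has the law of $g/\sqrt p$, and $|x_i|\le\tau\ip{b_i}u^2$. For $t=\pm p/(4\tau)$, it follows that
\[
Ee^{tx_i}\le1+tEx_i+t^2p^{-r}E[g^{2r}e^{g^2/4}]\le\exp(tEx_i+Cp^{2-r}).
\]
Since $l=o(p^{r-1})$, we obtain
\[
P\Big(\Big|\sum_i(x_i-Ex_i)\Big|>\Delta\Big)\le2\exp\big(-p\Delta/(4\tau)+o(p)\big)=o(1/|\cN|).
\]
Moreover, $l\,|Ex_i-p^{-r/2}Eg^r|\to0$. So, with probability tending to one, every $u\in\cN$ satisfies
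\begin{equation}
\Big|\sum_i\ip{b_i}u^r-lp^{-r/2}Eg^r-\sum_{i\in S(u)}\ip{\theta_i}u^r\Big|\le\Delta+o(1).
\label{eq:interf}
\end{equation}
From now on we condition on a typical key that satisfies (\ref{eq:interf}).

\subsubsection{Sampling noise}
The variables $\ip uY$ are uniformly sub-Gaussian. Their covariances are $\ip u{u'}+o(1)$, and their joint cumulants of each higher order are $O(c^{-1/2})$. Hence $m_j=o(1)$ for $j\ge1$, and the process
\[
\Xi(u)=\frac{\operatorname{sgn}\kappa_r}{\sqrt{r!\,np}}\sum_t\big[h_r(\ip u{Y_t})-Eh_r(\ip u{Y_t})\big]
\]
satisfies $p\Cov(\Xi(u),\Xi(u'))=\ip u{u'}^r+o(1)$ uniformly. Truncation changes $m_j$ by $O(e^{-(\log c)^2/C})=o(c^{-r/2})$. Bernstein's inequality gives $\max_{\cN}|\hat m_j-m_j|=O_P(c^{-r/2})$. Since $\nabla\mathcal P(0)=0$, we conclude that, uniformly on $\cN$,
\begin{equation}
\Big|T(u)-\lambda\sum_{i\in S(u)}\ip{\theta_i}u^r-\Xi(u)\Big|\le\lambda\Delta+o_P(1).
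\label{eq:T}
\end{equation}

The next lemma is a Lindeberg argument of the kind used for spin glasses in \cite{ch}.

\begin{lemma}\label{lem:max}
For a nonempty set $\mathcal S\subseteq\cN^2$ and a deterministic function $m$ on $\mathcal S$,
\[
\max_{\mathcal S}\,[m(u,u')+\Xi(u)+\Xi(u')]=E\max_{\mathcal S}\,[m(u,u')+Z(u)+Z(u')]+o_P(1).
\]
This holds simultaneously for any $p^{O(1)}$ choices of $(\mathcal S,m)$.
\end{lemma}

\begin{IEEEproof}
One record changes the left side by at most $C(\log c)^r/\sqrt{np}$. By McDiarmid's inequality, a deviation $x$ from the mean has probability at most $2\exp(-px^2/(C\log^{2r}p))$. So it suffices to compare the means, uniformly in $(\mathcal S,m)$.

Replace each maximum by $(bp)^{-1}\log\sum_{\mathcal S}\exp(bp[\cdots])$, with $b$ fixed. The error is at most $2\log(5/\tau)/b$. Write $Z$ as a sum of $n$ independent copies of $Z/\sqrt n$, and exchange the summands one at a time. Let $X(u,u')$ be $bp$ times the summand being exchanged. Let $\av$ denote the average over $\mathcal S$ with the Gibbs weights determined by the remaining terms.

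In both versions, each $X(u,u')$ is centered and has sub-Gaussian norm at most $\varsigma=C(\log c)^r\sqrt{p/n}$. The two covariance functions differ by $o(p/n)$. Put $y=\av(e^X)-1$. Jensen's inequality gives $\|y\|_6\le C\varsigma$ and $\|(1+y)^{-1}\|_2\le C$. Since $|\log(1+y)-y+y^2/2|\le|y|^3\max(1,(1+y)^{-1})$, we have, conditionally on the weights,
\[
E\log\av(e^X)=\tfrac12E\av(X^2)-\tfrac12E(\av X)^2+O(\varsigma^3).
\]
As $\varsigma^3=o(p/n)$, the $n$ exchanges alter the expected logarithm by $o(p)$. Divide by $bp$, let $p\to\infty$, and then let $b\to\infty$.
\end{IEEEproof}

\subsubsection{Correctness}
Put $H_i(u)=\lambda\ip{\theta_i}u^r+\Xi(u)$. With probability tending to one, the following hold for all users $i$ and all $u,u'\in\cN$:
\begin{itemize}
\item[(i)] $H_i(u)+H_i(u')\le2\Psi-13\zeta$ whenever $d(u,u')\ge\epsilon$;
\item[(ii)] $\lambda\big(\sum_{j\in S(u)}\ip{\theta_j}u^2\big)^{r/2}+\Xi(u)\le\Psi+o(1)$;
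\item[(iii)] some $u_i\in\cN$ has $S(u_i)=\{i\}$, $|\ip{\theta_i}{u_i}|\ge\sqrt q-\epsilon$ and $H_i(u_i)\ge\Psi-C_0\tau-o(1)$.
\end{itemize}

Statement (i) follows from Lemma \ref{lem:max} and (\ref{eq:pair}). For the others we use the lemma on the diagonal $u=u'$. For (ii), apply it to $\lambda\ip\theta u^r+\Xi(u)$, with $\theta$ ranging over $1/p$-nets of the unit spheres of the subspaces spanned by at most $2/\tau^2$ signatures. There are $p^{O(1)}$ such $\theta$. Then take $\theta$ near the normalized projection of $u$, and use (\ref{eq:typ}).

For (iii), consider the maximizer $u^*$ of $H$ when $\theta=\theta_i$. By rotation invariance, its component orthogonal to $\theta_i$ has a uniform direction, so $\max_{j\ne i}|\ip{b_j}{u^*}|=o_P(1)$. By (T2), the nearest net point has the first two properties in (iii) with probability tending to one. Its value under $H$ is at least $\Psi-C_0\tau-o_P(1)$. By concentration, the same lower bound holds for the expected maximum of $H$ over the net points with those two properties. Lemma \ref{lem:max} now gives (iii).

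By (iii) and (\ref{eq:T}), every $u_i$ lies in $\mathcal U$. Conversely, take $u\in\mathcal U$ and put $x_j=\ip{\theta_j}u$. By (\ref{eq:T}),
\begin{equation}
\lambda\sum_{j\in S(u)}x_j^r+\Xi(u)\ge\Psi-\tfrac32\zeta-o(1).
\label{eq:high}
\end{equation}
Let $i$ maximize $|x_j|$ over $S(u)$. Convexity and $r\ge3$ give
\[
\Big(\sum_{j\in S(u)}x_j^2\Big)^{r/2}\ge|x_i|^r+\frac32\sum_{j\in S(u)\setminus i}|x_j|^r .
\]
Subtracting (\ref{eq:high}) from (ii) therefore shows that $\lambda\sum_{j\in S(u)\setminus i}|x_j|^r\le4\zeta$. Hence $H_i(u)\ge\Psi-6\zeta$. If $S(u)$ is empty, (\ref{eq:high}) gives the same bound for any $i$.

We have thus assigned each point of $\mathcal U$ to a user. By (i), two points assigned to the same user are at distance less than $\epsilon$, so the list has at most $l$ members. By maximality, it contains a point within distance $\epsilon$ of each $u_i$. Thus $\cE_i^{1/2}\ge\sqrt q-2\epsilon$ for every $i$.

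\subsection{Proof of Theorem \ref{thm:traffic}}

Condition on a typical key and fix a user $i$. All estimates below are uniform in $i$. We first show that
\begin{equation}
E[\xi_i\mid Y,A]=\kappa_2\ip{a_i}Y+o_{L^2}(c^{-1/2}).
\label{eq:post}
\end{equation}
Write $Y=a_i\xi_i+N+W$ with independent summands, where $N\sim\gamma_\delta$. By Lemma \ref{lem:clt}(a), $W$ is $(1-\delta)$-normal along lines. Let $P_0$ be the model in which $Y=N+W$ and $\xi_i$ is independent of $(N,W)$. The true law of $(\xi_i,Y)$ is obtained from $P_0$ by the weight
\[
\ell=\exp\big(\xi_i\ip{a_i}N/\delta-\xi_i^2|a_i|^2/(2\delta)\big).
\]
Let $E\psi(Y)^2\le1$. Since $E_0\ell^{-3}\le C$, H\"older's inequality gives $\|\psi\|_{L^{3/2}(P_0)}\le C$. Expanding $\ell$ in $L^3(P_0)$, we obtain
\[
E\big[(\xi_i-\kappa_2\ip{a_i}Y)\psi(Y)\big]=\kappa_2E_0\big[\ip{a_i}{N/\delta-Y}\,\psi(Y)\big]+O(|a_i|^2).
\]
By (\ref{eq:cond}) with $j=1$, $v=1$ and $m=3$, this is $o(|a_i|)$ uniformly in $\psi$. This proves (\ref{eq:post}).

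The $n$ errors in (\ref{eq:post}) form a vector of length $o_P(\sqrt{n/c})$. Given $(A,\bY)$, the residuals $\xi_{it}-E[\xi_{it}\mid Y_t,A]$ are independent, centered and bounded. By Hoeffding's inequality, their largest inner product with a member of $\mathcal W$ is $O_P(\sqrt p)=o_P(\sqrt{n/c})$ in absolute value, even if $\mathcal W$ depends on $A$. Also, $|\xi_{i\cdot}|^2/n\to\kappa_2$. Finally, $\|\bY\bY^T/n-I_p\|=o_P(1)$, since the records are sub-Gaussian and $n/p\to\infty$. Therefore
\[
\mathcal C_i=\max_{w\in\mathcal W}\ \ip{\theta_i}{n^{-1/2}\bY w}^2+o_P(1).
\]
The vectors $n^{-1/2}\bY w$ have length at most $1+o_P(1)$. Applying Theorem \ref{thm:lower} to their directions proves the first statement. The second is trivial when $q(\lambda)=0$. Otherwise take $w=\bY^Tu/|\bY^Tu|$ for each $u$ in the list of Theorem \ref{thm:upper}, and note that $n^{-1/2}\bY w=u+o_P(1)$. When $\Phi$ is known, the last display gives $\mathcal C_i\le1+o_P(1)$, and the choice $u=\theta_i$ attains this bound.

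\end{document}
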